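# ASYMPTOTIC NORMALITY OF KERNEL QUANTILE ESTIMATORS IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

The joint distribution of arbitrarily many kernel quantile estimators is approximated by a normal law in total variation, provided the quantile function has a positive Lipschitz derivative near the smoothing windows. Dimension, kernels and bandwidths enter the main error term through a single number. For $r$ equally spaced central quantiles, with well separated windows and kernels of bounded $L^1$-norm, the error has the exact order $\min(1,rn^{-1/2})$ when $r$ and $n$ are large.

For fixed $r$ we characterize the quantile functions for which the classical nondegenerate limit holds in total variation for all integrable kernels of bounded support and all vanishing bandwidths. Under further smoothness and bias conditions, the comparison of covering probabilities with the sample quantile is extended to all bandwidths of larger order than $1/n$.

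*AMS subject classifications.* Primary 60F05; secondary 62G05, 62G20, 62G30.

*Key words and phrases.* Kernel estimator, total variation, growing dimension, Stein's method, deficiency.

## 1. Introduction and main result

Let $F$ be a distribution function (df), $Q:=F^{-1}$ its quantile function, and $F_n$ the empirical df of $n$ independent observations from $F$. The kernel estimator of $Q(q)$, $0<q<1$, with kernel $k$ and bandwidth $\alpha_n>0$ is

$$\hat q_n(F_n):=\alpha_n^{-1}\int_0^1F_n^{-1}(t)\,k((q-t)/\alpha_n)\,dt. \tag{1.1}$$

Falk (1985, Theorem 1.3) considered a fixed number of such estimators, with kernels of bounded support and integral one and with vanishing bandwidths. He proved that the variables $n^{1/2}(\hat q_n(F_n)-\hat q_n(F))$ have a joint normal weak limit if $Q'$ is bounded near each level and continuous at it. For one estimator, with $Q''$ bounded and $Q'(q)>0$, he gave the rate $n^{-1/4}\log n$ for the df.

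Xiang (1995) improved this rate, and Maesono and Penev (2011) obtained an Edgeworth expansion. For trimmed linear combinations of order statistics from a smooth $F$, the order $n^{-1/2}$ goes back to Bjerve (1977). These refinements concern the df of a single statistic.

For sample quantiles more is known. They are asymptotically normal uniformly over Borel sets, even when their number grows (Ikeda and Matsunawa, 1972; Reiss, 1976, and 1989, Section 4.5). Cardone, Dytso and Rush (2022) treat one sample quantile in relative entropy. These results use the explicit density of the order statistics involved, and we know of no counterpart for (1.1).

We establish such a counterpart for any number of estimators, with no smoothness of the kernels and no lower bound on the bandwidths. The windows may overlap. Section 2 shows that the bound is attained. Section 3 replaces weak convergence in the nondegenerate case of Falk's theorem by convergence in total variation, under a weaker assumption which is also necessary if all kernels and bandwidths are admitted. Section 4 deals with covering probabilities.

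Let $\mu=(\mu_1,\dots,\mu_r)$ be a vector of finite signed measures on $(0,1)$, where $r$ and $\mu$ may depend on $n$. Put

$$T_n:=n^{1/2}\int (F_n^{-1}-Q)\,d\mu\in\mathbb R^r. \tag{1.2}$$

Kernel estimators correspond to $\mu_i(dt)=\alpha_{in}^{-1}k_i((q_i-t)/\alpha_{in})\,dt$, and sample quantiles to point masses. For a signed measure $\nu$, let $\|\nu\|$ be its total variation norm and let

$$\|\nu\|_*^2:=\iint(s\wedge t-st)\,\nu(ds)\nu(dt)=\min_{c\in\mathbb R}\int_0^1(\nu[u,1)-c)^2\,du .$$

The accuracy of the approximation is controlled by the number

$$B:=\sup\{\|\nu\|/\|\nu\|_*:\ 0\ne\nu\in\operatorname{span}(\mu_1,\dots,\mu_r)\}, \tag{1.3}$$

which does not depend on $F$.

**1.4 THEOREM.** *Let $\mu_1,\dots,\mu_r$ be linearly independent, and let $g:[0,1]\to(0,\infty)$ be such that $\log g$ has Lipschitz constant $L$. Suppose that for some $\varepsilon>0$ the $\varepsilon$-neighbourhood of the supports of the $\mu_i$ lies in $(0,1)$ and that $Q'=g$ there. Put*

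$$\Sigma_n:=\iint g(s)g(t)(s\wedge t-st)\,\mu(ds)\mu(dt)^{\top}.$$

*Then, for all $n$,*

$$\Delta_n:=\sup_{A\ \mathrm{Borel}}|P\{T_n\in A\}-N_{(0,\Sigma_n)}(A)|\le CBn^{-1/2}+2\exp(-2n\varepsilon^2),$$

*where $C$ depends only on $L$.*

The number $B$ is easy to bound in the following two cases.

**1.5 PROPOSITION.** (i) *Let each $\mu_i$ have total mass one and $\|\mu_i\|\le K$. If the supports lie in pairwise disjoint closed intervals which leave gaps of lengths $\ell_0,\dots,\ell_r$ in $(0,1)$, then $B\le2K(\sum_i1/\ell_i)^{1/2}$.*

(ii) *Let $(0,1)$ be divided into finitely many intervals of lengths $\ell_j$. If every $\mu_i$ has a density which is a polynomial of degree at most $d$ on each of them, then $B\le C_d(\sum_j1/\ell_j)^{1/2}$.*

**1.6 REMARKS.** (a) In the setting of Falk's theorem, (i) gives $B=O(1)$. If $Q'$ is positive and Lipschitz near the levels, then $\Delta_n=O(n^{-1/2})$ for all vanishing bandwidths. For $r=1$ this covers the assumptions of his Proposition 1.5, with the same centering and variance.

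(b) Let $Q'$ be positive and Lipschitz on an open interval containing $[a,b]$, and let all windows lie in $[a,b]$. Take a kernel which is a polynomial on $[-1,1]$ and zero elsewhere, such as Epanechnikov's. Take levels on a grid of mesh $\delta$ and a common bandwidth which is a multiple of $\delta$. Then (ii) gives $\Delta_n=O(\delta^{-1}n^{-1/2})$, however strongly the windows overlap.

(c) Theorem 1.4 does not require total mass one. For $r=1$ and an integrable kernel $k\neq0$ of bounded support with $\int k=0$, one has $B=O(\alpha_n^{-1/2})$ as $\alpha_n\to0$. This gives the rate $(n\alpha_n)^{-1/2}$ for kernel estimators of $Q'(q)$. See Jacobsen and Neumeyer (2026) for weak limits of such estimators.

The proof combines Stein's equation with a localized integration by parts, as in Malliavin calculus (Nourdin, Peccati and Réveillac, 2010; Bally, Caramellino and Poly, 2020). The main task is to bound every error term by $B$ alone. For this we use the little Grothendieck theorem (Pisier, 2012, Section 5): *if $u$ is a bounded linear map from $C[0,1]$ into a real Hilbert space, there is a probability measure $\rho$ on $[0,1]$ with $|uf|^2\le(\pi/2)\|u\|^2\int f^2d\rho$ for all $f$.*

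Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or higher array, and $\|\cdot\|_{\rm op}$ is the operator norm.

**PROOF OF THEOREM 1.4.** Constants $C$ depend only on $L$.

*Step 1. Reductions.* Let $N:=n+1$, let $\xi_1,\dots,\xi_N$ be independent standard exponential variables, and put $d_l:=\xi_l/\sum_m\xi_m$. For $t\in[0,1]$ define

$$j(t):=\lceil nt\rceil,\qquad p(t):=j(t)/N,\qquad V(t):=d_1+\dots+d_{j(t)}.$$

Then $|p(t)-t|\le1/N$. Since $V$ is the empirical quantile function of a uniform sample, we may take $F_n^{-1}=Q\circ V$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives

$$P\{\sup_t|V(t)-t|\ge x\}\le2e^{-2nx^2},\qquad E|V(t)-t|^m\le C_mn^{-m/2}. \tag{1.7}$$

Replacing $Q$ by a primitive of $g$ therefore changes $T_n$ with probability at most $2\exp(-2n\varepsilon^2)$. It remains to prove $\Delta_n\le CBn^{-1/2}$ when $Q'=g$ on $[0,1]$.

By scaling, let $g(0)=1$. The distance $\Delta_n$ is a supremum over smooth, compactly supported test functions $0\le h\le1$. We may thus assume that $g$ is smooth, by mollifying $\log g$ and passing to the limit for each $h$.

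*Step 2. A dominating measure.* Since $\int f\,d\nu=\int f'(u)\nu[u,1)\,du$ when $f(0)=0$, we have

$$\|\nu\|_*=\sup\Big\{\int f\,d\nu:\ f(0)=f(1)=0,\ \int f'^2\le1\Big\},$$

with $f$ absolutely continuous. For such $f$, $\int((f/g)')^2\le C$, and so $\|\nu\|_*\le C\|g\nu\|_*$. In particular $\Sigma_n$ is positive definite. Put

$$\lambda:=\Sigma_n^{-1/2}g\mu,\qquad W:=\Sigma_n^{-1/2}T_n=n^{1/2}\int\frac{Q(V(t))-Q(t)}{g(t)}\,\lambda(dt).$$

For a unit vector $\theta$ we have $\theta\cdot\lambda=g\nu$, where $\nu$ lies in the span of the $\mu_i$ and $\|g\nu\|_*=1$. Hence $\|\theta\cdot\lambda\|\le C\|\nu\|\le CB\|\nu\|_*\le CB$. The map $f\mapsto\int f\,d\lambda$ from $C[0,1]$ to $\mathbb R^r$ thus has norm at most $CB$.

The little Grothendieck theorem yields a probability measure $\rho$ and a number $\beta\le CB$ with

$$\Big|\int f\otimes d\lambda\Big|^2\le\beta^2\int|f|^2\,d\rho. \tag{1.8}$$

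This holds first for continuous scalar $f$. It extends to bounded Borel $f$ by approximation in $L^2(\rho+\sum|\lambda_i|)$, and to array-valued $f$ by summing over the entries. Put $\kappa:=\beta N^{-1/2}$. We have to prove $\Delta_n\le C\kappa$ and may assume $\kappa\le1$.

*Step 3. The coefficients of the linear part.* Define

$$e_l:=\int(1_{\{l\le j(t)\}}-p(t))\,\lambda(dt)\in\mathbb R^r,\qquad I_N:=N^{-1}\sum_{l=1}^Ne_le_l^\top .$$

Then $\sum e_l=0$ and, by (1.8), $|e_l|\le\beta$. We claim that

$$|I_N-I|\le3\kappa,\qquad N^{-1}\sum_l|e_l|^4\le272\beta^2. \tag{1.9}$$

The components of $v(u):=\int(1_{\{u\le t\}}-t)\lambda(dt)$ are orthonormal in $L^2(0,1)$. Replacing $t$ by $p(t)$ in the integrand gives $\tilde v(u)=e_{\lceil Nu\rceil}$, and (1.8) implies

$$\int|\tilde v-v|^2du\le\beta^2\int|p(t)-t|\,\rho(dt)\le\kappa^2 .$$

As $I_N=\int\tilde v\tilde v^\top du$, Bessel's inequality gives $|I_N-I|\le2\kappa+\kappa^2\le3\kappa$. In particular $\|I_N\|_{\rm op}\le4$.

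For the second claim put $\rho_l:=\rho\{t:j(t)=l\}$ and cut $\{1,\dots,N\}$ into consecutive blocks. A block starting at $a$ ends at the first $b$ for which

$$(b-a+1)(\rho_a+\dots+\rho_b)>N/\beta^2 .$$

If there is no such $b$, the block ends at $N$ and is called incomplete.

Consider a block of size $m=b-a+1$. The average of its vectors $e_l$ has squared norm at most $4N/m$, because $\|I_N\|_{\rm op}\le4$. If $m\ge2$, then by (1.8) and the stopping rule any two of them satisfy

$$|e_l-e_{l'}|^2\le\beta^2(\rho_a+\dots+\rho_{b-1})\le N/(m-1)\le2N/m .$$

Thus $|e_l|^2\le16N/m$ on the block. A complete block contributes at most $256N/m\le256\beta^2(\rho_a+\dots+\rho_b)$ to $N^{-1}\sum|e_l|^4$. The incomplete block contributes at most $16\beta^2$, since $|e_l|^4\le\beta^2\cdot16N/m$. Summation proves (1.9).

*Step 4. Integration by parts.* For $f=(f_l)_{l\le N}$ write $\langle f\rangle:=\sum d_lf_l$ and $\bar f:=N^{-1}\sum f_l$. For real $f$ put

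$$Y^f:=N^{1/2}(\langle f\rangle-\bar f),\qquad D^f:=N^{-1/2}\sum_lf_l\,\xi_l\,\partial/\partial\xi_l .$$

The derivations $D^f$ commute. They preserve the class of smooth functions of $(d_l)$ on the closed simplex, because $D^fd_l=N^{-1/2}d_l(f_l-\langle f\rangle)$. For $\Psi$ in this class,

$$E[\xi_l\,\partial\Psi/\partial\xi_l]=E[(\xi_l-1)\Psi]=E[(Nd_l-1)\Psi],$$

since $\sum\xi_m$ is independent of $(d_l)$. Hence

$$E\,D^f\Psi=E\,Y^f\Psi . \tag{1.10}$$

Taking for $f$ the $i$th coordinate of $e=(e_l)$ defines $Z_i:=Y^f$ and $D_i:=D^f$. Let $D:=(D_1,\dots,D_r)$. Then

$$Z=N^{1/2}\langle e\rangle=N^{1/2}\int(V-p)\,d\lambda .$$

Define the matrices $\tau:=(D_kZ_i)_{i,k}$ and $M:=(D_kW_i)_{i,k}$.

For a smooth $\mathbb R^r$-valued function $A$ of $(d_l)$ put $D^*A:=\sum_k(Z_kA_k-D_kA_k)$. By (1.10), $E[\Psi D^*A]=E[A\cdot D\Psi]$. Moreover $D_kD^*A=\sum_i\tau_{ik}A_i+D^*(D_kA)$. These two identities give

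$$E(D^*A)^2=E[A\cdot\tau A]+\sum_{i,k}E[D_iA_k\,D_kA_i]\le E[A\cdot\tau A]+E|DA|^2 . \tag{1.11}$$

This is the analogue of the variance formula for Skorokhod integrals (Nualart, 2006, Section 1.3).

*Step 5. Three estimates.* Put

$$R^2:=|\tau-I|^2+|M-I|^2,\qquad S^2:=|D\tau|^2+|DM|^2,\qquad\Omega:=\{|\tau-I|\le1/2\}.$$

We show that

$$E|W-Z|^2+E\min(R^2,1)+E\,S^21_\Omega\le C\kappa^2 . \tag{1.12}$$

By Taylor's formula, $W-Z=N^{1/2}\int f\,d\lambda$ with $|f(t)|\le C((V(t)-t)^2+1/n)$. The first term is therefore bounded by (1.7) and (1.8).

For the second term write $\hat e:=e-\langle e\rangle$, so that

$$\tau=\langle\hat e\otimes\hat e\rangle=\langle e\otimes e\rangle-\langle e\rangle\otimes\langle e\rangle .$$

The covariances of the spacings give $E|\langle f\rangle-\bar f|^2\le N^{-2}\sum|f_l|^2$. Hence $E|\langle e\otimes e\rangle-I|^2\le C\kappa^2$ by (1.9). Also $E|\langle e\rangle|^4\le\beta^4\int E(V-p)^4d\rho\le C\kappa^4$. Consequently $E|\tau-I|^2\le C\kappa^2$ and $P(\Omega^c)\le C\kappa^2$.

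Let $1_t:=(1_{\{l\le j(t)\}})_l$ and put

$$\gamma(t):=N^{1/2}DV(t)=\langle\hat e\,(1_t-V(t))\rangle,\qquad\eta(t):=(n/N)^{1/2}g(V(t))/g(t)-1 .$$

Differentiation gives

$$M-\tau=\int\eta(t)\,\lambda(dt)\,\gamma(t)^\top, \tag{1.13}$$

$$D\tau=N^{-1/2}\langle\hat e\otimes\hat e\otimes\hat e\rangle,\qquad D\gamma(t)=N^{-1/2}\langle\hat e\otimes\hat e\,(1_t-V(t))\rangle .$$

By the Cauchy–Schwarz inequality, $|\langle\hat e\otimes f\rangle|^2\le\|\tau\|_{\rm op}\langle|f|^2\rangle$ for any array-valued $f$. On $\Omega$ we have $\|\tau\|_{\rm op}\le3/2$. Since $\tau$ has rank at most $N$, also $\langle|\hat e|^2\rangle=\operatorname{tr}\tau\le3N/2$ there. Thus, on $\Omega$,

$$|\gamma|\le1,\qquad|D\gamma|\le3/2,\qquad|D\eta|\le CN^{-1/2},\qquad|D\tau|^2\le24N^{-1}\langle|e|^4\rangle .$$

Applying (1.8) to (1.13) and to its derivative, we obtain on $\Omega$

$$|M-\tau|^2+|D(M-\tau)|^2\le C\beta^2\Big(N^{-1}+\int\eta^2d\rho\Big).$$

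Now $E\eta(t)^2\le C/N$ by (1.7), and $E\langle|e|^4\rangle\le272\beta^2$ by (1.9). This proves (1.12).

*Step 6. Stein's equation.* Let $h$ be a test function as in Step 1, let $\zeta$ be standard normal in $\mathbb R^r$, and put

$$G(x):=-\int_0^\infty\nabla_x\,Eh\big(e^{-s}x+(1-e^{-2s})^{1/2}\zeta\big)\,ds .$$

Then $G$ is smooth and $\operatorname{div}G(x)-x\cdot G(x)=h(x)-Eh(\zeta)$. Gaussian integration by parts in any fixed direction gives $|G|\le\int_0^\infty e^{-s}(1-e^{-2s})^{-1/2}ds\le2$.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Put $\chi:=\vartheta(R^2)$ and $A:=\chi(M^{-1}-I)$, with $A:=0$ where $\chi=0$. Both are smooth and vanish, together with their derivatives, when $R\ge1/2$. When $R\le1/2$, the event $\Omega$ occurs and $\|M^{-1}\|_{\rm op}\le2$. Therefore

$$1-\chi\le8\min(R^2,1),\qquad|A|\le2\min(R,1),\qquad|D\chi|+|DA|\le CS1_\Omega .$$

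Let $H_i$ be $D^*$ applied to the $i$th column of $A$. Summing (1.11) over the columns and using (1.12) gives $E|H|^2\le C\kappa^2$.

By the chain rule, $\chi\operatorname{div}G(W)=\sum_{i,k}(\chi I+A)_{ki}D_k(G_i(W))$. Hence

$$E[\chi\operatorname{div}G(W)]=E[G(W)\cdot(\chi Z-D\chi+H)].$$

It follows that

$$|Eh(W)-Eh(\zeta)|\le E(1-\chi)+2E\big(|W-Z|+|D\chi|+|H|\big)\le C\kappa .\qquad\square$$

**PROOF OF PROPOSITION 1.5.** Let $\nu=\sum\theta_i\mu_i$ and $f(u):=\nu[u,1)-c$, with $c$ chosen so that $\int f^2=\|\nu\|_*^2$.

In case (i), $f$ has a constant value $y_i$ on the $i$th gap, and $\theta_i=y_{i-1}-y_i$. Hence

$$\|\nu\|\le2K\sum|y_i|\le2K\Big(\sum1/\ell_i\Big)^{1/2}\Big(\sum\ell_iy_i^2\Big)^{1/2},$$

and the last factor is at most $\|\nu\|_*$.

In case (ii), $f$ is a polynomial of degree at most $d+1$ on the $j$th interval $J$. Equivalence of norms and scaling give $\int_J|f'|\le C_d\ell_j^{-1/2}(\int_Jf^2)^{1/2}$. Sum over $j$ and apply the Cauchy–Schwarz inequality. $\square$

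## 2. Sharpness of the bound

For many equally spaced levels with separated windows, Theorem 1.4 gives the correct order for every $F$ to which it applies. Fix $0<a<b<1$ and put $\delta:=(b-a)/r$ and $q_i:=a+(i-\frac12)\delta$.

**2.1 THEOREM.** *Let $Q'$ be positive and Lipschitz on an open interval containing $[a,b]$. Let $\mu_i$ have total mass one, $\|\mu_i\|\le K$, and support in $[q_i-\delta/4,q_i+\delta/4]$, $1\le i\le r$. There are positive constants $c,C,r_0,n_0$, depending only on $F,a,b,K$, such that for $r\ge r_0$ and $n\ge n_0$*

$$c\min(1,rn^{-1/2})\le\Delta_n\le C\min(1,rn^{-1/2}).$$

*In particular, $\Delta_n\to0$ if and only if $r=o(n^{1/2})$.*

The lower bound comes from the skewness of differences of estimators. We detect it with a product test function of the kind used by McLeish (1974).

**PROOF.** The upper bound holds for all $r$ by Theorem 1.4 and Proposition 1.5(i). For the lower bound we may assume, as in Step 1, that $Q'=g$ on $[0,1]$.

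With an integer $w_0$ to be chosen in terms of $b$ and $K$, put

$$w:=\max(w_0,\lceil rn^{-1/2}\rceil),\quad m:=\lfloor r/(2w)\rfloor,\quad\ell:=w\delta,\quad\omega:=(n\ell)^{-1/2}.$$

For large $r_0,n_0$ we have $m\asymp\min(r,n^{1/2})$, $\ell\asymp1/m$ and $\omega^2\le Cn^{-1/2}$. Enlarging $r_0$ and $n_0$ makes $\ell$ as small as we wish.

*The differences.* Let $v(t):=(1-t)g(t)$ and $\bar\mu_i:=v\mu_i/\int v\,d\mu_i$, so that $\|\bar\mu_i\|\le2K$ for large $r_0$. For $1\le s\le m$ put

$$\nu_s:=\bar\mu_{2sw}-\bar\mu_{(2s-1)w},\qquad f_s(u):=\nu_s[u,1).$$

The function $f_s$ equals one between the two windows, vanishes outside their convex hull $J_s$, and has variation at most $4K$. The intervals $J_s$ are disjoint. Define

$$\sigma_s^2:=\int\frac{f_s(u)^2}{(1-u)^2}\,du\asymp\ell,\qquad Y_s:=\frac{n^{1/2}}{\sigma_s}\int\frac{F_n^{-1}-Q}{v}\,d\nu_s .$$

The $Y_s$ are linear functions of $T_n$. Under $N_{(0,\Sigma_n)}$ the same functions are independent and standard normal, because

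$$\frac{t\wedge t'-tt'}{(1-t)(1-t')}=\int_0^{t\wedge t'}(1-u)^{-2}du .$$

*Their expansion.* By Rényi's (1953) representation we may write $F_n^{-1}(t)=H(S_{j(t)})$, where

$$H(x):=Q(1-e^{-x}),\qquad S_j:=\sum_{l\le j}\xi_l/(N-l).$$

Here $H'$ is Lipschitz on $[0,\infty)$. With $x(t):=-\log(1-t)$ we have $H'(x(t))=v(t)$ and $ES_{j(t)}=x(t)+O(1/n)$ on $[a,b]$.

Let $t_s:=\min J_s$, and let $\mathcal F_s$ be generated by the $\xi_l$ with $l\le j(t_s)$. Then $Y_1,\dots,Y_{s-1}$ are $\mathcal F_s$-measurable. For $t\in J_s$ write

$$S_{j(t)}-x(t)=\eta+\zeta(t),\qquad\eta:=S_{j(t_s)}-x(t_s).$$

Then $E\eta^4\le Cn^{-2}$, $E\zeta(t)=O(1/n)$ and $E\zeta(t)^2\le C\ell/n$. Moreover

$$\frac{F_n^{-1}(t)-Q(t)}{v(t)}=\frac{H(x(t)+\eta)-H(x(t))}{v(t)}+\zeta(t)+O\big(|\zeta(t)|(|\eta|+|\zeta(t)|)\big).$$

The first term on the right is $\mathcal F_s$-measurable and equals $\eta+O(\eta^2)$. As $\nu_s$ has total mass zero, we obtain

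$$Y_s=\sum_{l>j(t_s)}c_l(\xi_l-1)+b_s+R_s,\qquad c_l:=\frac{n^{1/2}\,\nu_s\{t:t>(l-1)/n\}}{\sigma_s(N-l)}, \tag{2.2}$$

where $b_s$ is $\mathcal F_s$-measurable, $Eb_s^2\le C\omega^2$ and $E|R_s|\le Cn^{-1/2}$.

We have $|c_l|\le C\omega$. Comparing a Riemann sum with $\sigma_s^2$ gives $\sum c_l^2=1+O(\omega^2)$. The measure in the numerator of $c_l$ equals one for at least $n(\ell-\delta/2)-1$ indices, and it is nonzero for at most $n\delta+2$ others. Choosing $w_0$, and then $n_0$, large therefore ensures $\gamma_s:=\sum c_l^3\asymp\omega$.

For $\theta=1,2$, the characteristic function of the sum in (2.2) at $\theta$ is $\exp(-\theta^2/2-\mathrm i\theta^3\gamma_s/3+O(\omega^2))$. Consequently

$$e^{\theta^2/2}E[\sin\theta Y_s\mid\mathcal F_s]=\theta b_s-\theta^3\gamma_s/3+O(n^{-1/2}),$$

with the remainder measured in $L^1$. For the odd function $f(y):=2e^{1/2}\sin y-e^2\sin2y$ the terms in $b_s$ cancel. Since $n^{-1/2}=\omega\ell^{1/2}$, this gives

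$$E\big|E[f(Y_s)\mid\mathcal F_s]-2\gamma_s\big|\le C\omega\ell^{1/2}. \tag{2.3}$$

*The test function.* Put $z:=c_0m^{-1/2}$ with $0<c_0\le1$, and $\Pi_s:=\prod_{s'\le s}(1+\mathrm izf(Y_{s'}))$. These products are bounded by an absolute constant, and under the normal law $\Pi_m$ has mean one. Under $P$, (2.3) gives

$$E\Pi_s-E\Pi_{s-1}=\mathrm iz\big(2\gamma_sE\Pi_{s-1}+O(\omega\ell^{1/2})\big).$$

Since $mz\omega\asymp c_0mn^{-1/2}\le c_0$, a small $c_0$ ensures $|E\Pi_s-1|\le1/2$ for all $s$. For small $\ell$ it follows that

$$\operatorname{Im}E\Pi_m\ge z\sum_s(\gamma_s-C\omega\ell^{1/2})\ge c\,mn^{-1/2}.$$

The left side is at most $C\Delta_n$, which proves the lower bound. $\square$

## 3. Minimal conditions for a fixed number of quantiles

We return to fixed levels $0<q_1<\dots<q_r<1$ and $T_n=n^{1/2}(\hat q_{in}(F_n)-\hat q_{in}(F))_{i\le r}$.

**3.1 THEOREM.** *Let $c_1,\dots,c_r>0$, and let $\Sigma$ be the symmetric matrix with entries $c_ic_jq_i(1-q_j)$ for $i\le j$. The following are equivalent.*

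(a) *The law of $T_n$ tends to $N_{(0,\Sigma)}$ in total variation for all integrable kernels $k_i$ with bounded support and $\int k_i=1$, and all bandwidths $0<\alpha_{in}\to0$.*

(b) *For each $i$, $Q$ is Lipschitz near $q_i$ and*

$$\lim_{h\downarrow0}h^{-1}\int_{q_i-h}^{q_i+h}|Q'(u)-c_i|\,du=0 .$$

**3.2 REMARKS.** Falk's assumptions imply (b) with $c_i=Q'(q_i)$. The converse fails: take $Q'=1+1_A$, where $A$ is a union of intervals accumulating at $q_i$ with density zero there.

If (b) holds with some $c_i=0$, the limit is singular. Relation (3.3) below still holds and gives weak convergence, so this case of Falk's theorem is recovered too.

The passage from (3.3) to total variation is a standard device for image measures; see Davydov, Lifshits and Smorodina (1998).

**PROOF OF THEOREM 3.1.** *(b) implies (a).* By (1.7) we may change $Q$ away from the $q_i$ and assume that it is Lipschitz on $\mathbb R$. Let the kernels vanish outside $[-A,A]$, and put $a_i:=j(q_i-A\alpha_{in})$ and $b_i:=j(q_i+A\alpha_{in})$.

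Call a spacing $d_l$ inner if $a_i<l\le b_i$ for some $i$. There are $o(n)$ inner spacings. Let $\mathcal G$ be the $\sigma$-field they generate and $\Lambda$ their sum. The other $N'$ spacings, divided by $1-\Lambda$, are the spacings of a uniform sample independent of $\mathcal G$.

Let $a_i'$ be the number of these other spacings with $l\le a_i$, let $U_i'$ be the $a_i'$th order statistic of that sample, and put $\zeta_i:=n^{1/2}(U_i'-a_i'/N')$. Since $a_i'/N'\to q_i$, the vector $\zeta$ converges in total variation to $N_{(0,\Gamma)}$ with $\Gamma=(q_i\wedge q_j-q_iq_j)$. This is the classical result for uniform order statistics; it also follows from Theorem 1.4 with point masses.

For $t$ in the $i$th window,

$$V(t)=t+n^{-1/2}\big((1-\Lambda)\zeta_i+R_i(t)\big),$$

where

$$n^{-1/2}R_i(t):=(1-\Lambda)a_i'/N'+\sum_{l\le j(t),\ l\text{ inner}}d_l-t .$$

The right side has mean $p(t)-t$, and a sum of $m$ spacings has variance at most $m/N^2$. Hence $\sup_tER_i(t)^2\to0$. The $i$th component of $T_n$ equals $\Psi_i(\zeta_i)$, with the $\mathcal G$-measurable Lipschitz function

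$$\Psi_i(z):=n^{1/2}\int\Big\{Q\big(t+n^{-1/2}((1-\Lambda)z+R_i(t))\big)-Q(t)\Big\}\mu_i(dt).$$

We claim that for every $z_0>0$

$$E|\Psi_i(0)|+E\int_{-z_0}^{z_0}|\Psi_i'(z)-c_i|\,dz\to0 . \tag{3.3}$$

The first term is at most $C\sup_tE|R_i(t)|$. Distinguishing the cases $|R_i(t)|\le1$ and $|R_i(t)|>1$ bounds the second by $\int|k_i|\,\omega_n+o(1)$, where

$$\omega_n(x):=\int_{-z_0-1}^{z_0+1}|Q'(q_i-\alpha_{in}x+n^{-1/2}y)-c_i|\,dy .$$

Put $h_n:=\max(\alpha_{in},n^{-1/2})$. Integrating first in whichever of $x,y$ carries the factor $h_n$ gives

$$\int_{-A}^A\omega_n(x)\,dx\le Ch_n^{-1}\int_{|u-q_i|\le Ch_n}|Q'(u)-c_i|\,du\to0 .$$

The $\omega_n$ are uniformly bounded, so $\int|k_i|\,\omega_n\to0$. This proves (3.3).

Let $f$ be the density of $N_{(0,\Sigma)}$ and $\Psi(z):=(\Psi_i(z_i))_i$. For continuous $0\le h\le1$, substitution in each coordinate gives

$$\int_{[-z_0,z_0]^r}h(\Psi(z))f(\Psi(z))\prod_i\Psi_i'(z_i)\,dz=\int_{\Psi_1(-z_0)}^{\Psi_1(z_0)}\!\!\cdots\int_{\Psi_r(-z_0)}^{\Psi_r(z_0)}hf .$$

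By (3.3), in probability, the limits of integration tend to $\pm c_iz_0$, and $f(\Psi)\prod\Psi_i'$ tends in $L^1([-z_0,z_0]^r)$ to the density of $N_{(0,\Gamma)}$. These statements do not involve $h$, and $z_0$ is arbitrary. Hence the total variation distance between $N_{(0,\Sigma)}$ and the image of $N_{(0,\Gamma)}$ under $\Psi$ tends to zero in probability. Since $\zeta$ is independent of $\mathcal G$, (a) follows.

*(a) implies (b).* It suffices to consider $r=1$. Suppose that $Q$ is Lipschitz in no neighbourhood of $q$, and put $f_n(t):=n^{1/2}(Q(t+n^{-1/2})-Q(t))\ge0$.

For each small $\alpha>0$ we have $\sup_{|t-q|<\alpha}f_n(t)\to\infty$. Otherwise, telescoping along a bounded subsequence would make the monotone function $Q$ Lipschitz there. By left continuity this supremum is also the essential supremum.

Choose $\alpha_n\to0$ so slowly that the functions $f_n(q-\alpha_n\,\cdot)$ are unbounded in $L^\infty(-1,1)$. The uniform boundedness principle gives a probability density $k$ on $[-1,1]$ for which $\int k(x)f_n(q-\alpha_nx)\,dx$ is unbounded. Now $T_n$ is at least this integral on the event

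$$\{V(t)\ge t+n^{-1/2}\text{ for all }|t-q|\le\alpha_n\}.$$

The probability of this event has a positive limit, because $n^{1/2}(V(t)-t)$ converges weakly to a Brownian bridge. So $T_n$ is not tight, contrary to (a).

We may now assume that $Q$ is nondecreasing and Lipschitz on $\mathbb R$. Take $k=1_{[0,1]}$ and $\alpha_n\le1/n$ so small that $j(t)=j(q)$ on $[q-\alpha_n,q]$. Then $T_n=n^{1/2}(Q(V(q))-Q(q))+o(1)$ with a nonrandom remainder.

Let $P_0:=N_{(0,q(1-q))}$, with density $f_0$, and put

$$\Psi_n(z):=n^{1/2}(Q(q+n^{-1/2}z)-Q(q))/c_1 .$$

The law of $n^{1/2}(V(q)-q)$ tends to $P_0$ in total variation. By (a), so does the image of $P_0$ under $\Psi_n$. Since $\Psi_n$ is nondecreasing, $\Psi_n(z)\to z$ locally uniformly.

Fix $0<\delta<1$. Uniformly over compact sets $A\subset\{|z|\le1:\Psi_n'(z)\le1-\delta\}$,

$$P_0(A)\le P_0(\Psi_n(A))+o(1)\le\int_Af_0(\Psi_n)\Psi_n'+o(1)\le(1-\delta)P_0(A)+o(1).$$

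Hence $\int_{-1}^1(1-\Psi_n')^+\to0$. Since also $\int_{-1}^1(\Psi_n'-1)\to0$, we get $\int_{-1}^1|\Psi_n'-1|\to0$. This is the limit in (b) along $h=n^{-1/2}$, which implies the full limit. $\square$

## 4. Application to covering probabilities

Let $\Phi$ and $\varphi$ be the standard normal df and density, and let $\sigma^2:=Q'(q)^2q(1-q)$. Following Falk (1985), define for $x>0$

$$I_x(n):=[Q(q)-x\sigma n^{-1/2},\,Q(q)+x\sigma n^{-1/2}],$$

$$i_x(n):=\min\{s\in\mathbb N:P\{F_s^{-1}(q)\in I_x(n)\}\ge P\{\hat q_n(F_n)\in I_x(n)\}\},$$

and put $\psi(k):=2\int yk(y)\int_{-\infty}^yk(z)\,dz\,dy$.

His Theorem 2.3 gives the leading term of the difference of the covering probabilities and a lower bound for the deficiency $i_x(n)-n$. It requires $n\alpha_n^4/\log^4n\to\infty$ and at least two vanishing moments of $k$. Xiang (1995) extended that result. We obtain a two-sided expansion with no lower bound on $\alpha_n$, which also covers nonnegative kernels.

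**4.1 THEOREM.** *Let $m\ge1$. Suppose that $Q$ has a bounded derivative of order $\max(3,m+1)$ near $q$ and that $Q'(q)>0$. Let $k$ be integrable with bounded support, $\int k=1$ and $\int y^ik(y)\,dy=0$ for $1\le i\le m$. Assume that*

$$R_n:=n^{-1}+\alpha_n^2+n\alpha_n^{2m+2}\to0 .$$

*Then, for every $x>0$,*

$$P\{\hat q_n(F_n)\in I_x(n)\}-P\{F_n^{-1}(q)\in I_x(n)\}=\alpha_n\frac{x\varphi(x)\psi(k)}{q(1-q)}+O(R_n), \tag{4.2}$$

$$i_x(n)-n=n\alpha_n\frac{\psi(k)}{q(1-q)}+O(nR_n). \tag{4.3}$$

If $n\alpha_n\to\infty$ and $n\alpha_n^{2m+1}\to0$, then $R_n=o(\alpha_n)$, so $(i_x(n)-n)/(n\alpha_n)$ converges to $\psi(k)/(q(1-q))$. If $n\alpha_n$ is bounded, so is the deficiency.

The proof rests on the fact that the error of order $n^{-1/2}$ cancels on symmetric intervals. For $r=1$ write $\sigma_n^2:=\Sigma_n$.

**4.4 PROPOSITION.** *Let $Q$ have a bounded third derivative near $q$, with $Q'(q)>0$. Given $K$ and $x_0$, there are $\varepsilon>0$ and $C$ with the following property. If $\mu$ has total mass one, $\|\mu\|\le K$ and support in $[q-\varepsilon,q+\varepsilon]$, then for all $n$, all $b\in\mathbb R$ and $0\le x\le x_0$,*

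$$|P\{|T_n/\sigma_n+b|\le x\}-(2\Phi(x)-1)|\le C(n^{-1}+b^2).$$

**PROOF.** We use the reductions and notation of the proof of Theorem 1.4, now with $g''$ bounded as well. By Proposition 1.5(i), $\|\lambda\|$ and $\max|e_l|$ are bounded. Put $W_b:=W+b$ and $\delta:=n^{-1/2}+|b|$, where we may assume $|b|\le1$. For random variables, $O(\cdot)$ refers to every fixed $L^p$-norm, $p<\infty$.

For uniformly bounded sequences $f,\tilde f$, let $[f,\tilde f]$ be their covariance under the weights $1/N$. The definitions in Step 4 give $Y^f=O(1)$ and

$$D^fY^{\tilde f}=[f,\tilde f]+N^{-1/2}Y^{f^*}+O(n^{-1}), \tag{4.5}$$

where $f^*$ is the product of the two centered sequences. Also $[e,e]=1+O(n^{-1})$, since $s\wedge t-st$ is Lipschitz.

Put $Y_t:=Y^{1_t}=N^{1/2}(V(t)-p(t))$. In (1.13) we have

$$\eta(t)=N^{-1/2}(g'/g)(t)Y_t+O(n^{-1}),\qquad\gamma(t)=[e,1_t]+O(n^{-1/2}).$$

Together with (4.5) and Taylor's formula this yields a bounded sequence $f^0$ such that

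$$\begin{aligned}M&=1+N^{-1/2}Y^{f^0}+O(n^{-1}),\\ W-Z&=N^{-1/2}\int\Big\{N(p(t)-t)+\frac{g'(t)}{2g(t)}Y_t^2\Big\}\lambda(dt)+O(n^{-1}).\end{aligned} \tag{4.6}$$

It suffices to bound $Eh(W_b)-\int h\,d\Phi$ uniformly over smooth even functions $0\le h\le1$ vanishing outside $[-x_0-1,x_0+1]$. The bounded solution of $G'(y)-yG(y)=h(y)-\int h\,d\Phi$ is odd and satisfies $|G|,|G'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). For $y>x_0+1$ it equals $(\int h\,d\Phi)(1-\Phi(y))/\varphi(y)$. Hence $y^2G(y)$ is Lipschitz, with a constant depending only on $x_0$.

By the same lemma, if $u$ is odd and Lipschitz, the equation $v'(y)-yv(y)=u(y)$ has a solution with $|v'|\le\sup|u'|$. For smooth $u$, (1.10) then gives $Eu(Z)=E[v'(Z)(1-\tau)]=O(n^{-1/2})$. Thus $EG(Z)$ and $E[Z^2G(Z)]$ are $O(n^{-1/2})$.

If $[f,e]=0$, then (1.10) and (4.5) give

$$E[G(Z)Y^fY^{\tilde f}]=E[G'(Z)(D^fZ)Y^{\tilde f}]+E[G(Z)D^fY^{\tilde f}]=O(n^{-1/2}).$$

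Any bounded sequence is a bounded multiple of $e$ plus such an $f$. Since $W_b-Z=O(\delta)$, we conclude for all bounded $f,\tilde f$ that

$$EG(W_b)=O(\delta),\qquad E[G(W_b)Y^fY^{\tilde f}]=O(\delta). \tag{4.7}$$

Now (1.10) implies

$$Eh(W_b)-\int h\,d\Phi=E[G'(W_b)(1-M)]-E[(W_b-Z)G(W_b)].$$

The last term is $O(\delta^2)$ by (4.6) and (4.7). So is the first term on the right, by (4.6) and

$$\begin{aligned}E[G'(W_b)Y^{f^0}]&=E[G'(W_b)MY^{f^0}]+O(n^{-1/2})\\&=E[G(W_b)(ZY^{f^0}-DY^{f^0})]+O(n^{-1/2})=O(\delta).\qquad\square\end{aligned}$$

**PROOF OF THEOREM 4.1.** Write $s\wedge t=(s+t)/2-|s-t|/2$ in the definition of $\sigma_n^2$. The first moment of $k$ vanishes, so $\frac12\iint|y-z|k(y)k(z)\,dy\,dz=\psi(k)$, and Taylor's formula gives

$$\sigma_n^2=Q'(q)^2\{q(1-q)-\alpha_n\psi(k)\}+O(\alpha_n^2). \tag{4.8}$$

It also gives $b:=n^{1/2}(\hat q_n(F)-Q(q))/\sigma_n=O(n^{1/2}\alpha_n^{m+1})$.

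Apply Proposition 4.4 to the kernel estimator, and then to the point mass at $q$ with sample size $s\le2n$:

$$\begin{aligned}P\{\hat q_n(F_n)\in I_x(n)\}&=2\Phi(x\sigma/\sigma_n)-1+O(R_n),\\ P\{F_s^{-1}(q)\in I_x(n)\}&=2\Phi(x(s/n)^{1/2})-1+O(1/s).\end{aligned} \tag{4.9}$$

With $s=n$ and (4.8), this proves (4.2).

The first probability in (4.9) tends to $2\Phi(x)-1>0$. For a large fixed $s_0$, the second stays below this limit by a fixed amount when $s_0\le s\le n/2$. For each $s<s_0$ it tends to zero, because $F$ is continuous at $Q(q)$. Hence $i_x(n)>n/2$ for large $n$.

For $n/2\le s\le2n$ and a suitable $C$, (4.9) shows that the second probability is smaller than the first if $s/n\le\sigma^2/\sigma_n^2-CR_n$, and larger if $s/n\ge\sigma^2/\sigma_n^2+CR_n$. Thus $i_x(n)=n\sigma^2/\sigma_n^2+O(nR_n)$, and (4.3) follows from (4.8). $\square$
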